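# Order-Free Payoff-Based Learning Can Be Hannan-Consistent with Three Actions but Not with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a repeated game sees only his own actions and payoffs. Call his strategy *order-free* if it depends only on how many times each action has brought each payoff. We prove that, with two actions, no order-free strategy is Hannan-consistent. In one fixed game with payoffs 0 and 1, an opponent who observes past play can force regret that grows linearly in time. No continuity or monotonicity of the strategy is assumed. With three or more actions and payoffs in $[0,1]$, by contrast, there is an order-free strategy whose conditional regrets vanish against every opponent. With two actions this becomes possible once the player also recalls his last action.

## 1 Introduction

Regrets are linear functions of the empirical distribution of play. A player who knows his payoff function and observes the others can therefore discard the chronology of the game. The no-regret strategies of Hannan [1957] and of Hart and Mas-Colell [2000, Theorems A and B] use only that distribution and the date.

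Hart and Mas-Colell [2001], henceforth [HM], treat a player who observes only his own actions and payoffs. They give a reinforcement procedure that leads to correlated equilibria, and a companion strategy that is Hannan-consistent. Both divide each payoff by the probability with which the action was chosen *at that time*. The player's own empirical distribution thus no longer determines his behavior.

We ask whether this dependence on chronology can be removed. Many familiar rules do without it. Examples are cumulative reinforcement without forgetting (Roth and Erev [1995]), the sampling rule of Thompson [1933], and all rules based on sample means and sample sizes. To defeat any one of them is usually easy. A general answer is harder, because the player controls how often he uses each action, and so he may be able to store information in the counts themselves.

The answer depends on the number of actions. With two, every strategy that ignores the order of its observations suffers linear regret against some opponent who reacts to past play. Hence the weights in the consistent strategy of [HM] cannot be replaced by any statistic of the unordered record, whatever trembles and response function are used. With three or more actions, the counts can hold enough information to eliminate even the conditional regrets.

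Section 2 states the results. Section 3 discusses them and the related literature, and Section 4 contains the proofs.

## 2 Model and results

Fix a player with actions $1,\dots,m$, where $m\ge2$. In period $t$ he chooses an action $s_t$. The other players, whom we treat as a single *opponent*, determine a vector $u_t\in[0,1]^m$, where $u_t(k)$ is the payoff that action $k$ would yield. The opponent observes past play, and $s_t$ and $u_t$ are independent given the past. The player observes only $s_t$ and $U_t:=u_t(s_t)$.

The *conditional regrets* and the *Hannan regrets* are

$$D_t(j,k):=\frac1t\sum_{\tau\le t:\,s_\tau=j}\big(u_\tau(k)-U_\tau\big),\qquad DH_t(k):=\sum_jD_t(j,k).$$

A strategy is *Hannan-consistent* if, against every opponent, $\limsup_tDH_t(k)\le0$ almost surely for all $k$. It is *conditionally consistent* if the same holds for all the $D_t(j,k)$. The second property implies the first.

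The *tally* at time $t$ is the list of numbers

$$\#\{\tau\le t: s_\tau=j,\ U_\tau=u\},\qquad j\in\{1,\dots,m\},\ u\in[0,1].$$

Equivalently, it consists of the date and the empirical distribution of the pairs $(s_\tau,U_\tau)$. A strategy is *order-free* if its mixed action at $t+1$ is a function of the tally at $t$. The function may be arbitrary.

Let $\Gamma_0$ be the game in which the player has two actions and the opponent has four, namely the vectors $u\in\{0,1\}^2$. The opponent's own payoffs play no role. Our main result is:

**Theorem 1.** *There are absolute constants $c>0$ and $T_0$ such that every order-free strategy in $\Gamma_0$ has the following properties.*

*(i) For each $T\ge T_0$ there are an action $k$ and a strategy of the opponent with $\mathbf E[DH_T(k)]\ge2c$.*

*(ii) There is a strategy of the opponent under which $\limsup_t\max_kDH_t(k)\ge c$ almost surely.*

Since the constants are absolute, (i) also covers strategies designed for a known horizon. In (ii), the empirical distribution of play almost surely fails to converge to the set of correlated equilibria.

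The second result shows that both restrictions in Theorem 1 are needed.

**Theorem 2.** *Let payoffs lie in $[0,1]$. If $m\ge3$, there is a conditionally consistent order-free strategy. If $m=2$, there is a conditionally consistent strategy that depends only on the tally and the last action.*

Thus, for $m\ge2$, *a Hannan-consistent order-free strategy exists if and only if $m\ge3$.* The inequalities $D_t(j,k)\le0$ are exactly the player's correlated equilibrium conditions for the empirical distribution of play. So if all players of a finite game with payoffs in $[0,1]$ use the strategies of Theorem 2, that distribution converges almost surely to the set of correlated equilibria.

## 3 Discussion

**(a) Why two actions are different**

Fix the sequence of payoffs that each action yields on its successive uses. With two actions, the tally is then determined by the two numbers of uses, and play is a lattice path in the plane. A history that favors action 1 runs horizontally, and one that favors action 2 runs vertically. Where two such paths cross they have the same tally, and the player cannot tell them apart.

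A single crossing costs him little, and he may try to confine play to a sparse set of tallies on which crossings are rare. Most of the proof is needed to exclude this at all scales at once. A third action, or recall of the last action, allows two paths to pass each other.

**(b) Rules that ignore irrelevant actions**

The strategy of Theorem 2 uses its counts as a memory device, and we do not offer it as a model of behavior. Some use of the additional actions is unavoidable. Suppose that $m\ge3$ and that the probability of action 1, conditional on choosing 1 or 2, depends only on the tallies of these two actions. This holds, for instance, when each action is chosen in proportion to a positive score computed from its own tally. *No such strategy is Hannan-consistent.*

Indeed, let actions $3,\dots,m$ pay 0, and let actions 1 and 2 pay $1/2$ or $1$ in place of $0$ or $1$. Apply Theorem 1(ii) along the periods in which 1 or 2 is played. Every other period adds at least $1/2$ to the cumulative regrets for both 1 and 2. Hence $\limsup_t\max_kDH_t(k)\ge\min\{c,1\}/2$ almost surely.

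**(c) Related work**

Consistency in unknown games goes back to Baños [1968] and Megiddo [1980]. For unrestricted strategies and fixed $m$, Auer *et al.* [2002] show that the optimal cumulative regret is of order $\sqrt T$, up to logarithmic factors. For conditional regrets see Blum and Mansour [2007].

Deterministic rules are well known to have linear regret. Bounds above $\sqrt T$ are also known for particular randomized algorithms (Dani and Hayes [2006], Mortazavi, Lin and Mehta [2024]). Theorem 1 gives the largest possible order, $T$, for a class defined only by the information it uses. Lehrer and Solan [2009] and Zapechelnyuk [2008] study a different restriction, bounded memory or recall. A tally, in contrast, has unbounded size and includes every observation.

Closest to our question is the work of Zimmert and Marinov [2024], who obtain nearly optimal expected regret without importance-weighted estimates. Their algorithm carries its mixed action forward from period to period, and so it depends on the order of the observations. Theorem 1 shows that, with two actions and a reacting opponent, some dependence of this kind is necessary.

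**(d) Scope**

The opponent of Theorem 1 reacts to past play, as the definition of consistency in [HM] allows. We make no claim about opponents who fix their moves in advance, or about two-action players who all follow the same order-free rule. The constant $c$ supplied by the proof is very small.

## 4 Proofs

### 4.1 Proof of Theorem 1

Call payoff 1 a *success* and payoff 0 a *failure*. A tally is a point $x=(x^1,x^2)\in\mathbb Z_+^2\times\mathbb Z_+^2$, whose *block* $x^k$ lists the successes and failures of action $k$. Let $p(x)$ be the probability of action 1 at $x$. Put $k':=3-k$ and

$$e_1(\theta):=(\theta,1-\theta,0,0),\qquad e_2(\theta):=(0,0,\theta,1-\theta).$$

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball in $\mathbb R^4$. The constants in $\mathbf O(\cdot)$ are absolute.

Let $\beta:=10^{-4}$. Choose positive constants $\kappa,\rho,\delta,\zeta,\varepsilon$ in this order, each sufficiently small in terms of its predecessors, and then let $T$ be sufficiently large. None of these choices depends on $p$. Put

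$$\ell:=\lceil\delta^{-1/2}\rceil,\qquad r_0:=\delta^{-3/4},\qquad R:=T/200,\qquad \Omega_a:=B\big(\tfrac T8(1,1,1,1),\,aR\big).$$

For a tally $x$ of date at most $T$, let $W_k(x)$ be the largest expected cumulative regret for $k$ that the opponent can generate from $x$ until date $T$. He can make both payoffs equal, so $W_k\ge0$. **Assume, by way of contradiction, that $W_1(0),W_2(0)\le\varepsilon T$.**

Put $w_k:=W_k/\delta$. Suppose that the opponent uses success probabilities $(\theta_1,\theta_2)$, which may depend on past play. Start at a tally $y$, stop at a stopping time no later than date $T$, and call the final tally $Y$. The opponent can continue optimally from $Y$, and therefore

$$\mathbf E[w_k(Y)]+\frac1\delta\,\mathbf E\Big[\sum_{\text{plays of }k'}(\theta_k-\theta_{k'})\Big]\le w_k(y).\tag{1}$$

If the run lasts exactly $n$ periods, $\theta_k\equiv\theta$, and $N$ is the number of plays of $k'$, then also

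$$\mathbf E\,|Y-y-ne_k(\theta)|\le2\,\mathbf E[N]+\sqrt n.\tag{2}$$

This is because, given that action $j$ is played, the increment of the tally is a unit vector with mean $e_j(\theta_j)$.

For $x\in\mathbb R^4$ define the Lipschitz lower envelopes

$$F_k(x):=\min_y\{w_k(y)+|x-y|\},\qquad G_k(x):=\min_y\{w_k(y)+2|x-y|\},$$

where $y$ ranges over the tallies of date at most $T$. Their Lipschitz constants are at most 1 and 2, respectively. In Steps 2–8, $\theta\in\{1/3,2/3\}$ and $e_k$ stands for $e_k(\theta)$.

- **Step 1:** $0\le F_k\le G_k\le\zeta T$ on $\Omega_4$.

- **Step 2:** $H(x+\ell e_k)-H(x)\le2\sqrt\ell$ for $H\in\{F_k,G_k\}$ and $x\in\Omega_3$.

Call a ball of radius $r$ *split* if, for $k=1,2$ and $H\in\{F_k,G_k\}$, we have $|H(y)-H(y')|\le\rho r$ whenever $y,y'$ lie in the ball and differ only in block $k$. Call $x\in\Omega_2$ *regular* if $B(x,r)$ is split for every $r\in[r_0,R/100]$.

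- **Step 3:** The points of $\Omega_2$ that are not regular have volume at most $\kappa R^4$.

Call a ball of radius $r$ *flat* if the oscillations of $F_1$ and $F_2$ on it are both less than $\beta r$.

- **Step 4:** No ball $B(x,r_0)$ with $x\in\Omega_2$ is flat.

- **Step 5:** Let $x\in\Omega_2$ and $r\in[r_0,R/100]$, and let $B(x,r)$ be flat and split. Then, for $s:=\kappa^2r$ and all $z\in B(x,r/10)$,

$$\big[F_1(z+se_2)-F_1(z)\big]+\big[F_2(z+se_1)-F_2(z)\big]\le4\kappa s.$$

For $x\in\Omega_2$, let $a(x)$ be the largest $r\in[r_0,R/100]$ for which $B(x,r)$ is not flat. It exists by Step 4 and continuity. By Step 1, $a(x)\le\zeta T/\beta\le R/1000$. Define

$$S(x):=\sup_{y\in\Omega_2}\{2a(y)-|x-y|\}.$$

The function $S$ is 1-Lipschitz and $2a(x)\le S(x)\le R/500$. In particular, $B(x,S(x))$ is flat. Fix a smooth probability density $\varphi$ supported in the unit ball, and put

$$f_k(x):=\int F_k\big(x+\kappa S(x)y\big)\varphi(y)\,dy.$$

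On $\Omega_2$, the function $f_k$ is 2-Lipschitz and satisfies $0\le f_k\le\zeta T$ and $|f_k-F_k|\le\kappa S$.

- **Step 6:** At almost every regular point,

$$|\partial_{e_1}f_1|+|\partial_{e_2}f_2|+\big(\partial_{e_2}f_1+\partial_{e_1}f_2\big)^+=\mathbf O(\kappa).$$

Let $I:=R^{-4}\int_{\Omega_{3/2}}\big(|\nabla f_1|^2+|\nabla f_2|^2\big)$.

- **Step 7:** $I=\mathbf O(\kappa)$.

- **Step 8:** $I\ge c_1$ for an absolute constant $c_1>0$.

Here is the plan. Steps 1–3 show that, at most points, $F_k$ hardly depends on block $k$. Step 4 says that the envelopes are rough at the smallest scale, since no single tally can require both actions. Step 5 is the crossing argument, which bounds the sum of the two remaining slopes. The functions $f_k$ view the envelopes at the local scale where they first become rough, so their gradients cannot be small (Step 8). But Step 6 controls the symmetric part of the gradient of $(f_1,f_2)$ in each plane spanned by $e_1,e_2$. The integration by parts that underlies Korn's inequality in elasticity then controls the whole gradient (Step 7).

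We use the Hardy–Littlewood maximal inequality, the Vitali covering lemma, Rademacher's theorem and Morrey's inequality; see Stein [1970] and Evans and Gariepy [1992].

• *Proof of Step 1:* Write $x\in\Omega_4$ as $n_1e_1(\alpha_1)+n_2e_2(\alpha_2)$. Then $\alpha_1,\alpha_2\in[0.4,0.6]$ and $n_1+n_2\le0.6T$. Starting from the empty tally, let the opponent use $(\alpha_1,\alpha_1-\varepsilon^{2/3})$ for $\lfloor n_1\rfloor$ periods, and then $(\alpha_2-\varepsilon^{1/3},\alpha_2)$ for $\lfloor n_2\rfloor$ periods.

By (1), the expected number of plays of 2 in the first phase is at most $\varepsilon^{1/3}T$. At the end of that phase $\mathbf E[W_2]\le2\varepsilon^{2/3}T$, again by (1). The expected number of plays of 1 in the second phase is therefore at most $2\varepsilon^{1/3}T$. By (1) and (2), the final tally $Y$ satisfies

$$\mathbf E[w_k(Y)]\le2\varepsilon^{1/3}T/\delta,\qquad \mathbf E|Y-x|=\mathbf O\big(\varepsilon^{1/3}T+\sqrt T\big).$$

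Hence $G_k(x)\le\mathbf E[w_k(Y)+2|x-Y|]\le\zeta T$. □

• *Proof of Step 2:* Let $y$ attain the minimum in $H(x)$. By Step 1, $|x-y|\le\zeta T$, so at least $\ell$ periods remain after $y$. Run from $y$ for $\ell$ periods with $\theta_k=\theta$ and $\theta_{k'}=0$, and use the final tally as a candidate in $H(x+\ell e_k)$. By (1) and (2),

$$H(x+\ell e_k)\le H(x)-\frac{\mathbf E[N]}{3\delta}+2\big(2\mathbf E[N]+\sqrt\ell\big).$$

This suffices, since $\delta\le1/12$. □

• *Proof of Step 3:* Consider the eight quotients $[H(x+\ell e_k)-H(x)]/\ell$, for the different $k$, $\theta$ and $H\in\{F_k,G_k\}$. Let $Q(x)$ be the sum of their absolute values. Each quotient is at most $2/\sqrt\ell$ on $\Omega_3$. Its integral over $\Omega_3$ is $\mathbf O(\zeta R^4)$, by Step 1 and because $\Omega_3$ and its translate differ by volume $\mathbf O(\ell R^3)$. Therefore

$$\int_{\Omega_3}Q=\mathbf O\big((\ell^{-1/2}+\zeta)R^4\big).$$

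Suppose that $B(x,r)$ is not split, where $x\in\Omega_2$ and $r\in[r_0,R/100]$. Let $k,H,y,y'$ witness this, and write $y'-y=t_1e_k(1/3)+t_2e_k(2/3)$. Then $|t_1|,|t_2|\le5r$. So $H$ changes by more than $\rho r/2$ between the ends of some segment $[z_0,z_0+te_k]\subset B(x,6r)$ with $0<t\le5r$.

Round $t$ down to a multiple $n\ell$, noting that $\ell\le\rho r_0/16$. Since $H$ is 2-Lipschitz, every $z\in B(z_0,\rho r/32)$ satisfies

$$\rho r/4\le|H(z+n\ell e_k)-H(z)|\le\ell\sum_{i=0}^{n-1}Q(z+i\ell e_k).$$

Integrating over $z$ shows that the average of $Q$ on $B(x,7r)\subset\Omega_3$ is at least an absolute positive constant times $\rho^5$. By the maximal inequality, the points $x$ with this property have volume $\mathbf O\big(\rho^{-5}(\ell^{-1/2}+\zeta)R^4\big)$, which is at most $\kappa R^4$. □

The next two proofs use two observations.

*Minimizers.* If $y$ attains the minimum in $F_k(z)$, then $F_k(y)=w_k(y)$, and $F_k$ decreases at unit rate along the segment from $z$ to $y$. Consequently,

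$$B(x,r)\text{ flat and }z\in B(x,r/2)\quad\Longrightarrow\quad|y-z|<\beta r.\tag{3}$$

*Guiding.* For $\lambda>0$, let $v_k$ be the vector whose block $k$ is $(200\lambda,2\lambda)$ and whose other block is zero. Suppose that two tallies satisfy $|y_k-(z-v_k)|\le\lambda$, $k=1,2$, for some point $z$. Put

$$y_*:=(y_2^1,\,y_1^2).$$

Then $y_*$ agrees with $y_k$ in block $k'$. In block $k$ it has between $198\lambda$ and $202\lambda$ more successes than $y_k$, and between $0$ and $4\lambda$ more failures.

Say that action $k$ is *guided* if its success probability is raised to 1 whenever block $k$ has as many failures as $y_*^k$ and fewer successes. Suppose that the probability is at most $3/4$ otherwise. Starting from $y_k^k$, the expected number of successes before the gap in failures closes is at most $12\lambda$. By Markov's inequality,

$$\mathbf P\big[\text{the successive outcomes of action }k\text{ lead from }y_k^k\text{ through }y_*^k\big]\ge0.9.\tag{4}$$

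• *Proof of Step 4:* Suppose that $B(x,r_0)$ is flat. Take $\lambda=\beta r_0$, and let $y_k$ attain the minimum in $F_k(x-v_k)$. By (3), the guiding construction applies with $z=x$. Let $n\le206\lambda$ be the difference between the dates of $y_*$ and $y_1$.

Run from $y_1$ for $n+1$ periods, with $\theta_1=1/2$, action 1 guided, and $\theta_2=0$. The final tally $Y$ lies in $B(x,r_0)$, so

$$w_1(Y)\ge F_1(Y)\ge F_1(y_1)-\lambda=w_1(y_1)-\lambda.$$

By (1), the expected number of plays of 2 is at most $2\delta\lambda\le0.1$. Together with (4), this shows that the tally after $n$ periods is $y_*$ with probability at least $0.8$. Considering period $n+1$, we get $0.8(1-p(y_*))\le0.1$, that is, $p(y_*)\ge7/8$. The same argument from $y_2$ gives $p(y_*)\le1/8$, a contradiction. □

• *Proof of Step 5:* Suppose that the inequality fails. Put $q_k:=[F_k(z+se_{k'})-F_k(z)]/s$ and $b_k:=(q_k-q_{k'})/2$. Then

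$$b_1+b_2=0,\qquad |b_k|\le1,\qquad q_k>b_k+2\kappa.$$

All points used below lie within $2\beta r+\mathbf O\big((\kappa^2+\rho)r\big)$ of $z$, and hence in $B(x,r/2)$.

*Two starting tallies.* Let $t_k$ minimize $F_k(z+te_{k'})-(b_k+\kappa)t$ over $t\in[0,s]$. This function is 3-Lipschitz, and its value at $s$ exceeds its minimum by more than $\kappa s$. So $s-t_k\ge n:=\lfloor\kappa^3r/3\rfloor$.

Put $z_k:=z+t_ke_{k'}$. Let $\tilde y_k$ attain the minimum in $F_k(z_k)$, and let $\omega_k:=w_k(\tilde y_k)$. By (3), $|\tilde y_k-z_k|<\beta r$. For $0\le t\le n$,

$$F_k(\tilde y_k+te_{k'})\ge F_k(z_k+te_{k'})-|z_k-\tilde y_k|\ge\omega_k+(b_k+\kappa)t.$$

The point $\hat z:=(\tilde y_2^1,\tilde y_1^2)$ differs from $\tilde y_k$ only in block $k$. Since the ball is split, every $y$ in it satisfies

$$F_k(y)\ge\omega_k+(b_k+\kappa)t-\rho r\quad\text{whenever }y^{k'}=\hat z^{k'}+t(\theta,1-\theta),\ 0\le t\le n.\tag{5}$$

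Take $\lambda:=2\rho r$, and let $y_k$ attain the minimum in $G_k(\hat z-v_k)$, at distance $d$ from $\hat z-v_k$. Splitting for $G_k$, and (5) with $t=0$, give

$$w_k(y_k)+2d\le G_k(\tilde y_k)+\rho r\le\omega_k+\rho r,\qquad w_k(y_k)+d\ge\omega_k-\rho r.$$

Thus $d\le\lambda$ and $w_k(y_k)\le\omega_k+\rho r$. The guiding construction applies, with $\hat z$ in place of $z$.

*One opponent for both.* Let the opponent use $\theta_1=\theta+\delta b_2$ and $\theta_2=\theta$, with both actions guided. *Run $k$* starts at $y_k$. It stops as soon as the tally records, for one of the two actions, $n$ more plays than $y_*$ does. This takes at most $206\lambda+2n$ periods. Let $Y_k$ be the final tally and $N_k\le n$ the number of plays of $k'$ during the run.

In run $k$, block $k'$ starts at $y_*^{k'}$, so the guide for $k'$ is never activated. Hence $\theta_k-\theta_{k'}\ge-\delta b_k$ throughout, and (1) gives

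$$\mathbf E[w_k(Y_k)]\le\omega_k+\rho r+b_k\mathbf E[N_k].$$

Also,

$$\mathbf E\big|Y_k^{k'}-\hat z^{k'}-N_k(\theta,1-\theta)\big|\le\lambda+2\delta n+\sqrt n.$$

Since $w_k\ge F_k$ and $F_k$ is 1-Lipschitz, comparison with (5) yields

$$\kappa\,\mathbf E[N_k]\le4\rho r+2\delta n+\sqrt n\le\kappa n/4.$$

The last inequality holds by the choice of $\rho$ and $\delta$, since $r\ge r_0$. So

$$\mathbf E[N_1]+\mathbf E[N_2]\le n/2.\tag{6}$$

*The crossing.* Couple the runs as follows. To every tally attach an action, drawn according to $p$. To every action $k$ and every value of block $k$ attach an outcome, drawn with the success probability just specified. Take all these draws independent, and let both runs follow them. Neither run uses a draw twice, so each has the correct law.

By (4), with probability at least $0.8$, the outcomes of action $k$ lead from $y_k^k$ through $y_*^k$ for both $k$. On this event, the values of block $k$ in both runs lie on one common path. The tally is then determined by the pair $(i,j)$ of numbers of plays of 1 and 2, measured relative to $y_*$. In these coordinates both runs move right or up by unit steps, until $\max\{i,j\}=n$. Run 1 starts on the negative $i$-axis, and run 2 starts on the negative $j$-axis.

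Suppose that $N_1<n$ and $N_2<n$. Then run 1 ends with $i=n>j$, and run 2 ends with $j=n>i$. Compare their first coordinates $i_1,i_2$ on successive lines $i+j=\text{const}$. On the line $i+j=0$ we have $i_1\le0\le i_2$. On the first line where one of the runs stops we have $i_1>i_2$. The difference changes by at most 1 per step, so the runs meet before that line. From then on they coincide, which is a contradiction.

Hence $\max\{N_1,N_2\}=n$ with probability at least $0.8$, contrary to (6). □

• *Proof of Step 6:* Let $x$ be a regular interior point of $\Omega_2$ at which $f_1$ and $f_2$ are differentiable. Put $r:=S(x)$, $s:=\kappa^2r$, and

$$g_k(x'):=\int F_k(x'+\kappa ry)\varphi(y)\,dy.$$

Since $|f_k(x')-g_k(x')|\le\kappa|x'-x|$, the gradients of $f_k$ and $g_k$ at $x$ differ by at most $\kappa$. The second derivatives of $g_k$ are $\mathbf O(1/(\kappa r))$. So, for $|e|\le1$,

$$\partial_ef_k(x)=\int\frac{F_k(x+\kappa ry+se)-F_k(x+\kappa ry)}{s}\,\varphi(y)\,dy+\mathbf O(\kappa).$$

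The ball $B(x,r)$ is flat and split. For $e=e_k$, the quotient has absolute value at most $\rho/\kappa^2\le\kappa$. The bound on $\partial_{e_2}f_1+\partial_{e_1}f_2$ follows from Step 5. □

• *Proof of Step 7:* Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $\Omega_{3/2}$, supported in the interior of $\Omega_2$, and with $|\nabla\chi|=\mathbf O(1/R)$. Write $\langle g\rangle:=R^{-4}\int\chi g$, and put $h:=\partial_{e_2}f_1+\partial_{e_1}f_2$.

The gradients are bounded, so Steps 3 and 6 give

$$\langle|\partial_{e_k}f_k|\rangle=\mathbf O(\kappa),\qquad\langle h^+\rangle=\mathbf O(\kappa).$$

Integration by parts and $0\le f_k\le\zeta T$ give $\langle h\rangle=\mathbf O(\zeta)$. Hence $\langle|h|\rangle$ and $\langle h^2\rangle$ are $\mathbf O(\kappa)$.

Next,

$$\int\chi\,\big(\partial_{e_2}f_1\,\partial_{e_1}f_2-\partial_{e_1}f_1\,\partial_{e_2}f_2\big)=\int f_1\big(\partial_{e_1}\chi\,\partial_{e_2}f_2-\partial_{e_2}\chi\,\partial_{e_1}f_2\big)=\mathbf O(\zeta R^4).$$

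For smooth functions the identity is an integration by parts, and it extends to Lipschitz functions by mollification. It follows that $\langle\partial_{e_2}f_1\,\partial_{e_1}f_2\rangle=\mathbf O(\kappa)$. Expanding $h^2$ now gives

$$\big\langle(\partial_{e_2}f_1)^2+(\partial_{e_1}f_2)^2\big\rangle=\mathbf O(\kappa).$$

We have thus bounded the derivatives of both functions along all four vectors $e_k(\theta)$. These vectors form a fixed basis of $\mathbb R^4$. □

• *Proof of Step 8:* Call $y\in\Omega_2$ *dominant* if $S(y)\le8a(y)$. If $y$ is not dominant, there is a point $y'$ with $a(y')>4a(y)$ and $|y-y'|<2a(y')$. Since $r_0\le a\le R$, iterating this from any $x\in\Omega_1$ ends at a dominant point $y$ with $|x-y|\le3a(y)$.

The resulting balls $B(y,3a(y))$ cover $\Omega_1$ and lie in $\Omega_{3/2}$. By Vitali's lemma, some disjoint subfamily has total volume at least $5^{-4}\operatorname{vol}(\Omega_1)$.

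For a center $y$ in this subfamily, consider $B:=B(y,a(y))$. This ball is not flat, and $S\le9a(y)$ on it. So for some $k$ the oscillation of $f_k$ on $B$ is at least $(\beta-18\kappa)a(y)\ge\beta a(y)/2$. By Morrey's inequality, that oscillation is

$$\mathbf O\Big(a(y)\Big[\frac1{\operatorname{vol}(B)}\int_B|\nabla f_k|^5\Big]^{1/5}\Big).$$

As $|\nabla f_k|\le2$, the average of $|\nabla f_k|^2$ on $B$ is at least an absolute positive constant. Summing over the subfamily proves the step. □

• *Conclusion:* For small $\kappa$, Steps 7 and 8 contradict each other. Therefore $\max_kW_k(0)>\varepsilon T$ for all $T\ge T_0$. This is (i), with $c:=\varepsilon/2$.

For (ii), divide time into blocks of lengths $T_n\ge T_0$, with $(T_1+\dots+T_{n-1})/T_n\to0$. If block $n$ starts at tally $x$, the continuation $y\mapsto p(x+y)$ is again order-free. Let the opponent play against it as in (i). The cumulative regret in the block, for the corresponding action, has conditional mean at least $2cT_n$ and never exceeds $T_n$. It is therefore at least $cT_n$ with conditional probability at least $c$. So this happens infinitely often almost surely, and the contribution of the earlier blocks is negligible. □

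### 4.2 Proof of Theorem 2

The notation of Section 4.1 is no longer in force. Let $n_j$ be the number of plays of $j$ so far, and $A_j$ the total payoff from these plays. Call a rule *admissible* if it uses only the current numbers $(n_j,A_j)_j$ and, when $m=2$, the last action. These numbers determine the date.

Fix an integer $q\ge m$ and put $B:=q^2$. Constants in $\mathbf O(\cdot)$ now depend only on $m$. Let $V:=\{0,1/q,\dots,1\}^m$, and let $\mathcal P$ be the set of mixed actions whose probabilities are positive multiples of $1/q$.

- **Step 9:** One can choose $p_b\in\mathcal P$ as a function of $v_1,\dots,v_{b-1}$ so that, for all $v_1,\dots,v_B\in V$ and all $j,k$,

$$\Big[\sum_{b\le B}p_b(j)\big(v_b(k)-v_b(j)\big)\Big]^+=\mathbf O(q).$$

- **Step 10:** Given an integer $d\ge1$ and a test on the current numbers $(n_j,A_j)_j$, there is an admissible rule for $d+2$ periods, called a *shift*, with the following effect. It performs the test once, before changing $n_1$. It then increases $n_1$ by $d$ if the test is passed, and leaves $n_1$ unchanged otherwise.

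- **Step 11:** There is an admissible rule for a fixed number $\Lambda_q$ of periods, called a *cycle*, with the following property. After any history and against any opponent, the expected positive part of the cumulative regret from $j$ to $k$ within the cycle is $\mathbf O(\Lambda_q/q)$.

Step 9 is the invariant-vector argument of Foster and Vohra [1999] and Hart and Mas-Colell [2000], which rests on Blackwell [1956]. Step 11 runs that rule with its memory stored in a residue of $n_1$. The shifts of Step 10 write to this memory and move different memory contents past one another.

• *Proof of Step 9:* Let $R_b(j,k)$ be the sum of the first $b$ terms. Take a probability vector $\pi$ satisfying

$$\sum_j\pi(j)R^+_{b-1}(j,k)=\pi(k)\sum_jR^+_{b-1}(k,j)\quad\text{for all }k,$$

and choose $p_b\in\mathcal P$ within $\mathbf O(1/q)$ of $\pi$. With $\pi$ in place of $p_b$, the increment $R_b-R_{b-1}$ would be orthogonal to $R_{b-1}^+$. Hence

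$$|R_b^+|^2\le|R_{b-1}^+|^2+\mathbf O\big(1+|R_{b-1}^+|/q\big).$$

So $X:=\max_{b\le B}|R_b^+|$ satisfies $X^2=\mathbf O(q^2+qX)$, which gives $X=\mathbf O(q)$. □

• *Proof of Step 10:* Let $m=2$. Play 1 if the test is passed and 2 otherwise. Repeat the last action $d-1$ times, and then play 2 twice.

Let $m\ge3$. In the first period play 2 if $n_2$ is odd and 3 otherwise, so that $n_2$ becomes even. In the second period play 2 if the test is passed and 3 otherwise. In each of the next $d$ periods play 1 if $n_2$ is odd and 3 otherwise. □

• *Proof of Step 11:* Put $M:=2q^2+5$. A *reading* is an element of $\mathbb Z_M^m$, and a *label* is a sequence of at most $B$ readings. Let $K$ be the number of labels, $w:=q^6$, and $d_0:=10K^2w$. Choose an integer $N\ge2K^3d_0$ sufficiently large, and then a sufficiently large multiple $L$ of $w$. Put $\Delta:=L/q^2$.

*Labels determine mixed actions.* A reading $\iota$ *fits* at a given moment if $A_j/\Delta\in[\iota_j,\iota_j+2)$ modulo $M$, for all $j$. Suppose that $\iota$ fits at one moment and $\iota'$ fits at most $2L$ periods later. Let $g_j$ be the representative of $\iota'_j-\iota_j$ in $\{-2,\dots,2q^2+2\}$. Then $\Delta g_j$ is within $2\Delta$ of the increase in $A_j$ between these moments.

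Given a label, define $p_b$ and $v_b$ recursively. Take $p_b$ from Step 9. Let $v_b(j)$ be a point of $\{0,1/q,\dots,1\}$ nearest to $\Delta g_j/(Lp_b(j))$, where $g$ is computed from readings $b$ and $b+1$. A label $\sigma$ of length $b\ge1$ thus determines $p_\sigma:=p_b$.

*Storing a label.* Call $n_1\bmod N$ the *position*. The cycle follows a deterministic schedule of operations. At the start of each operation, the schedule assigns distinct *addresses* in $\mathbb Z_N$ to all labels then in use, and the position equals the address of the player's actual label. The date and the position therefore reveal that label.

In the first $N$ periods, play 1 if the position is nonzero and 2 otherwise. The empty label then has address 0. There follow $B$ rounds, each consisting of a reading phase and a working phase.

*Reading phase of round $b$.* Give the labels of length $b$ distinct addresses that are not held by labels of length $b-1$. For each label $(\sigma,\iota)$ of length $b$ in turn, perform a shift from the address of $\sigma$ to that of $(\sigma,\iota)$. Its test is that the position is the address of $\sigma$ and that $\iota$ fits.

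The phase lasts at most $K(N+2)\le\Delta$ periods. So the reading $(\lfloor A_j/\Delta\rfloor)_j$, computed at the start of the phase, fits throughout. Exactly one test is therefore passed, and a fitting reading is appended to the label.

*Working phase.* This phase contains $L/w$ *batches* of $w$ periods. In a batch, a player with label $\sigma$ draws his actions from $p_\sigma$ until he has played action 1 exactly $wp_\sigma(1)$ times, or the other actions a total of $w(1-p_\sigma(1))$ times. He fills the rest of the batch with action 2 in the first case and with action 1 in the second. The address of $\sigma$ thus advances by exactly $wp_\sigma(1)$.

If the addresses are more than $w$ apart on the circle $\mathbb Z_N$ when the batch starts, then throughout the batch the position reveals both $\sigma$ and the number of plays of 1 in the batch. The batch is then admissible, and the addresses are still distinct when it ends.

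When the draws stop, the number of remaining periods is at most $q$ times the absolute value of the martingale $\sum(\mathbf 1_{\{s_t=1\}}-p_\sigma(1))$, summed over the draws. Its expectation is therefore at most $q\sqrt w=w/q^2$.

*Repairs.* Whenever two addresses are within distance $w$ before a batch, insert a *repair*. List the labels of length $b$ as $\sigma_1,\sigma_2,\dots$, in nondecreasing order of $p_\sigma(1)$. For $i=1,2,\dots$ in turn, use a shift to advance the address of $\sigma_i$ by $id$. Here $d\in\{2w+1,\dots,d_0\}$ is chosen so that no moved address lands on an unmoved one, and the final addresses are more than $w$ apart. Since $Kd_0<N$, each pair of labels excludes at most $2w+2$ values of $d$, so such a choice exists. A repair takes at most $K(Kd_0+2)$ periods.

To count the repairs, lift the addresses to the integers. For $i>i'$, the difference between the addresses of $\sigma_i$ and $\sigma_{i'}$ never decreases. It grows by at most $w$ in a batch, and by between $2w+1$ and $Kd_0$ in a repair. The pair triggers a repair only when this difference is within $w$ of a multiple of $N$, and it does so at most once for each multiple. The number $r$ of repairs in the phase thus satisfies

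$$r\le K^2\Big(\frac{L+rKd_0+2w}{N}+1\Big).$$

Hence $r\le2K^2(L/N+2)$. With $N$, and then $L$, large enough, the repairs in a phase take at most $\Delta$ periods. In particular, consecutive readings are at most $L+3\Delta\le2L$ periods apart.

*Regret.* Call a period *free* if it belongs to a batch and precedes the filling. The expected number of other periods in each round is $\mathbf O(\Delta)$. Let $\bar u_b$ be $1/L$ times the sum of $u_t$ over the free periods of round $b$.

Whether a period is free is determined by the past, and in a free period $s_t$ has conditional law $p_b$ and is conditionally independent of $u_t$. So, for all $j,k$, the sum

$$\sum_{t\text{ free in round }b}\big(\mathbf 1_{\{s_t=j\}}-p_b(j)\big)u_t(k)$$

has expected absolute value at most $\sqrt L\le\Delta$.

Taking $k=j$ gives $\mathbf E|\Delta g_j-Lp_b(j)\bar u_b(j)|=\mathbf O(\Delta)$ for $b<B$. Since $p_b(j)\ge1/q$, it follows that $\mathbf E|v_b-\bar u_b|=\mathbf O(1/q)$. The same holds for $b=B$ if we let $v_B$ be a point of $V$ nearest to $\bar u_B$. The cumulative regret from $j$ to $k$ in the cycle therefore differs from

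$$L\sum_{b\le B}p_b(j)\big(v_b(k)-v_b(j)\big)$$

by an error whose expected absolute value is $\mathbf O(LB/q)$. Step 9 and $\Lambda_q\ge LB$ complete the proof. □

• *Conclusion:* Play cycles one after another, using $q=q_n$ in the $n$th. Let $q_n\to\infty$ so slowly that $\Lambda_{q_n}=\mathbf O(n^{1/4})$. The schedule is deterministic, so the resulting strategy is admissible.

Let $t_n\ge n$ be the date at which cycle $n$ ends, and let $X_n\le\Lambda_{q_n}$ be the positive part of its cumulative regret from $j$ to $k$. Since $\sum_n\Lambda_{q_n}^2/t_n^2<\infty$, the strong law for martingale differences gives

$$\frac1{t_n}\sum_{i\le n}\big(X_i-\mathbf E[X_i\mid\text{play before cycle }i]\big)\to0\quad\text{a.s.}$$

By Step 11, the conditional expectations sum to $o(t_n)$. Finally, $\Lambda_{q_{n+1}}/t_n\to0$, so an unfinished cycle is negligible. Hence $\limsup_tD_t(j,k)\le0$ almost surely. □
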